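\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\zc}{\mathsf{zcount}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\tO}{\widetilde{O}}

\title{Support Recovery of Sparse Signals from a Mixture of\\ Noisy Linear Measurements Quantized to One Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
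The supports of $\ell$ unknown $k$-sparse vectors can be recovered from randomly mixed linear measurements with additive noise, and also from randomly mixed sign measurements. We ask what happens when the noise is added first and the sign is taken afterwards. Centered noise turns a zero inner product into a fair coin, so one can no longer count the vectors orthogonal to a query, as existing algorithms do. We show that the parity of this count survives. This is enough to recover any $\ell$ distinct supports, with no upper bound on the entries. We then determine the query complexity up to a factor polynomial in $\ell$, $k$ and the logarithm of the dimension. For $p$-identifiable supports it is $\min\{\binom{k}{p},\beta^{-2},R\}$, where $\beta$ is the bias of the sign of the noise and $R$ is the dynamic range of the entries. The lower bound holds for adaptive algorithms. The worst case is therefore quasi-polynomial, although both of the original models have adaptive algorithms with polynomially many queries. Finally, linear independence of the supports over $\F_2$ gives a polynomial bound, whereas linear independence over the reals, which suffices in both original models, does not.
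\end{abstract}

\section{Introduction}

Support recovery asks for the positions of the nonzero entries of a sparse vector, given few measurements of it. In the mixture version of the problem there are several sparse vectors, and each measurement is taken from a random one of them whose identity is not revealed \cite{yin,gmp20}.

Gandikota, Mazumdar and Pal \cite{gmp21} study two such mixtures. In a mixture of linear regressions (MLR), a query $\f{x}$ returns $\ip{\f{x}}{\f{v}}$ plus Gaussian noise. In a mixture of linear classifiers (MLC), it returns the sign of $\ip{\f{x}}{\f{v}}$, possibly flipped, with the convention $\sign(0)=+1$. They prove essentially the same bounds for both models. They also point out that the second model is not the quantization of the first, because of the additive noise.

In this work we ask: \emph{can the supports still be recovered if the MLR response really is quantized to one bit, and at what cost?} This is the response of a mixture of probit classifiers, or of a sensor whose noise enters before the comparator. The algorithms of \cite{gmp21} all start by counting the unknown vectors orthogonal to a query. In MLR such vectors produce small responses. In MLC they produce the answer $+1$ on both $\f{x}$ and $-\f{x}$. After quantization they produce fair coins, and two of them cannot be told from two vectors that lie on opposite sides of the query.

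\subsection{Formal Problem Statement and Relevant Works}

Let $\ca{V}$ consist of $\ell$ unknown nonzero vectors $\f{v}^1,\dots,\f{v}^\ell\in\R^n$, whose supports $A_1,\dots,A_\ell\subseteq[n]$ have size at most $k$. Every nonzero entry has magnitude between $\delta$ and $R\delta$. We call $R\in[1,\infty]$ the \emph{dynamic range}. The value $R=\infty$ means that no upper bound is given, which is the setting of \cite{gmp21}.

\paragraph{Mixtures of Quantized Regressions (MQR).}
A query $\f{x}\in\R^n$ returns
\[
\ca{O}(\f{x})=\sign(\ip{\f{x}}{\f{v}}+Z)\in\{-1,+1\},
\]
where $\f{v}$ is uniform in $\ca{V}$ and $Z\sim\ca{N}(\mu,\sigma^2)$ with $\sigma>0$. Both are drawn afresh for each query. Quantized MLR is the case $\mu=0$. We allow an offset $\mu\ge0$ in order to interpolate towards MLC, and we write
\[
\beta=\E\,\sign(Z),\qquad \tau=(\E Z^2)^{1/2}.
\]
Thus $\beta\in[0,1)$ is the bias with which a tie is broken. Noiseless MLC is the limit in which $\tau\to0$ and $\beta\to1$.

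An algorithm knows $n,k,\ell,\delta,R,\mu,\sigma$ and must output the supports. Its query complexity is the largest number of queries that it makes. For random queries, the signal to noise ratio $\SNR$ is the largest value of $\E\ip{\f{x}}{\f{v}^i}^2/\tau^2$ over all queries and all $i$. The MLR results of \cite{gmp21} hold with
\begin{equation}\label{eq:snr}
\SNR=O\big(\ell^2\max_i\|\f{v}^i\|_2^2/\delta^2\big).
\end{equation}

The closest work is \cite{gmp21}. Up to logarithmic factors, it recovers the supports in MLR and MLC with $\ell^3(\ell k)^{p+2}$ queries if they are $p$-identifiable, with $\ell^3(\ell k)^{\log\ell+2}$ queries in general, and with $\ell^3(\ell k)^4$ queries if they are flip-independent. Polyanskii \cite{pol} also gives assumption-free algorithms for MLC. Li and Mazumdar \cite{lm} give more efficient ones when each support has a private coordinate. For noise that precedes the sign, Mazumdar and Pal \cite{mp} recover supports from Gaussian samples. They assume that the norms are bounded and that the nonzero entries have a common sign. We are not aware of an earlier guarantee in this model that allows arbitrary signs and is independent of the dynamic range, or of an earlier superpolynomial lower bound.

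\subsection{Other Related Work}

Mixtures of generalized linear models have been learned by spectral methods under non-degeneracy conditions on the vectors \cite{sim,sja}. For a single vector, shifting the quantization threshold is known to reveal the norm \cite{ksw}.

Exact counts of the supports that avoid a set form a coverage function. Such a function can be learned with polynomially many adaptive queries \cite{na,ch,ekpr}. Together with the counting subroutines of \cite{gmp21}, this gives adaptive algorithms with polynomially many queries for both MLR and MLC. Our Algorithm~\ref{alg:peel} is a binary search version of the peeling argument for coverage functions; see \cite[Section~5]{gg}.

The same counts modulo $2$ are the values of a sparse polynomial over $\F_2$. Zero-testing and interpolation of such polynomials go back to \cite{rb,cdgk,bm}, and Lemma~\ref{lem:odd} is a version of those arguments. Algorithm~\ref{alg:vote} locates hyperplanes by crossing them, as in query learning of neural networks \cite{baum,ckm}. Nearly cancelling neurons are a known obstacle there \cite{ckm}. The alternating cube in the proof of Theorem~\ref{thm:lower} is the smallest null design \cite{fp}. What is new here is the reduction of MQR to parities, the matching adaptive lower bound, and the separation between the two fields.

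\medskip\noindent{\bf Organization.}
Section~\ref{sec:results} explains the techniques and states the results. Section~\ref{sec:algos} gives the algorithms, and Section~\ref{sec:lower} proves the lower bounds. Two lemmas are deferred: the counting subroutines are in Section~\ref{sec:count}, and the lifting of binary codes to integer designs is in Section~\ref{sec:lift}.

\section{Our Techniques and Results}\label{sec:results}

\subsection{Preliminaries}

\paragraph{Notations:}
We write $\log$ for the logarithm to base $2$, and $\tO$ hides powers of $\log(\ell n)$. The indicator vector of a set $S$ is $\f{1}_S$, and $\f{e}_j=\f{1}_{\{j\}}$. The function $\sgn$ is the sign function with $\sgn(0)=0$. A set \emph{avoids} $S$ if it is disjoint from $S$. For a family $\ca{B}$ of sets, $\zc_{\ca{B}}(S)$ is the number of members that avoid $S$. We drop the subscript for $A_1,\dots,A_\ell$, counted with multiplicity. We also put
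\[
G(\f{x})=\sum_{i=1}^{\ell}\sgn\ip{\f{x}}{\f{v}^i}.
\]

\paragraph{The link function:}
Let $\psi(u)=\E\,\sign(u+Z)$, so that the mean response to $\f{x}$ is $\frac1\ell\sum_i\psi(\ip{\f{x}}{\f{v}^i})$. With $\Phi$ the standard normal distribution function, the odd and even parts of $\psi$ are
\begin{equation}\label{eq:link}
\psi_o(u)=\sgn(u)\Pr(|Z|<|u|),\qquad
\psi_e(u)=\Phi\Big(\frac{u+\mu}{\sigma}\Big)-\Phi\Big(\frac{u-\mu}{\sigma}\Big).
\end{equation}
Hence $\psi_o$ increases from $-1$ to $1$, and $0\le\psi_e(u)\le\psi_e(0)=\beta$.

\paragraph{Properties of the supports:}
We recall the three conditions of \cite{gmp21}, for a family of distinct sets. The first is stated there by means of an elimination order; we use the equivalent hereditary form.

\begin{defn}[$p$-identifiable]
A set $C$ \emph{singles out} $B\in\ca{B}$ if $B'\cap C\ne B\cap C$ for every other $B'\in\ca{B}$. A family is \emph{$p$-identifiable} if, in each of its nonempty subfamilies, some member is singled out by at most $p$ coordinates.
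\end{defn}

Any $\ell$ distinct sets of size at most $k$ are $\min\{k,\lfloor\log\ell\rfloor\}$-identifiable. Indeed, a maximal member is singled out by its own elements. One may also repeatedly pick a coordinate on which the remaining sets disagree and keep the smaller side \cite[Theorem~2]{gmp21}.

\begin{defn}[flip-independence and Kruskal rank over a field]
A family is \emph{flip-independent over $\F$} if its indicator vectors become linearly independent over $\F$ after some set of coordinates is complemented in all of them. Its \emph{Kruskal rank over $\F$} is the largest $r$ such that any $r$ of its indicator vectors are linearly independent over $\F$.
\end{defn}

The field in \cite{gmp21} is $\R$.

\subsection{Our Techniques}

\paragraph{The parity survives:}
Repeating a long query $\f{x}$ reveals the integer $G(\f{x})$. Each vector not orthogonal to $\f{x}$ contributes $+1$ or $-1$ to it, and these two values agree modulo $2$. For a generic query supported on $S$ we therefore have
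\begin{equation}\label{eq:parity}
\zc(S)\equiv\ell-G(\f{x})\pmod 2 .
\end{equation}
Distinct supports cannot cancel modulo $2$ on every $S$. If the family is $p$-identifiable, a random $S$ gives an odd count with probability at least about $1/\binom kp$.

\paragraph{Two other sources of information:}
If ties are biased, the count itself can be estimated, at a cost proportional to $\beta^{-2}$. If the dynamic range is finite, hyperplanes with different supports meet at an angle of at least $1/(R\sqrt k)$, and a short random segment that crosses one of them usually crosses no other.

\paragraph{A family that hides from all three:}
Give $2^p$ vectors a common block of large entries. Add small entries on each subset of a hidden $p$-set, and alternate the overall signs. The responses nearly cancel in pairs unless the $p$ largest entries of the query sit exactly on the hidden set. Until that happens the answers look like fair coins, so adaptivity has nothing to act on.

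\paragraph{Even multiples are free:}
Two vectors with large supports and private coordinates can imitate twice the response of an arbitrary vector. Hence any cancellation modulo $2$ can be completed to a cancellation over the integers without creating a linear dependence among the supports. We apply this to the Hadamard code. Its $2^m$ words are affinely independent over $\R$, yet every pattern on fewer than $m$ coordinates occurs in an even number of them. The main step is to complete this cancellation with only $m^{O(m)}$ further vectors.

\subsection{Our Results}

All our algorithms succeed with probability $1-O(1/n)$. All our lower bounds apply to adaptive randomized algorithms that succeed with probability at least $2/3$ on every instance, with no restriction on $\SNR$.

The first result makes no assumption on the supports, on $\beta$ or on $R$.

\begin{theorem}\label{thm:nonadaptive}
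Let $t=\min\{k,\lfloor\log\ell\rfloor+1\}$. Algorithm~\ref{alg:erm} returns exactly the sets that are the support of an odd number of vectors in $\ca{V}$. In particular, it recovers all the supports if they are distinct. It satisfies \eqref{eq:snr} and uses
\[
O\big(\ell^3k\,(2ek/t)^{t}\log n\big)=O\big(\ell^3k^{\log\ell+2}\log n\big)
\]
non-adaptive MQR queries.
\end{theorem}

So, for distinct supports, the general bound of \cite[Corollary~1]{gmp21} holds at the same $\SNR$ with only one bit of each response, and without its factor $\ell^{\log\ell}$. Next we use each of the three sources of information.

\begin{theorem}\label{thm:upper}
Distinct supports can be recovered with
\begin{enumerate}
\item $\tO\big(\ell^3k\,(2ek/p)^p\big)$ adaptive MQR queries, if they are $p$-identifiable and $1\le p\le k$;
\item $\tO(\ell^3k/\beta^2)$ adaptive MQR queries, if $\beta>0$;
\item $\tO\big(\ell^4k^{5/2}R\log(2R)\big)$ non-adaptive MQR queries, if $R<\infty$.
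\end{enumerate}
The first two algorithms satisfy \eqref{eq:snr}. The third has $\SNR$ polynomial in $\ell,k,R$ and $\log n$.
\end{theorem}

No algorithm does substantially better than the best of the three.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\min\{k,\log\ell\}$ and $n\ge k+\ell$. Recovering $\ell$ distinct $p$-identifiable supports requires $\Omega\big(\min\{\binom kp,\beta^{-2},R\}\big)$ MQR queries.
\end{theorem}

\begin{coro}\label{cor:main}
Under the conditions of Theorem~\ref{thm:lower}, the query complexity of recovering distinct $p$-identifiable supports is
\[
\min\Big\{\binom kp,\ \frac1{\beta^2},\ R\Big\}
\]
up to a factor polynomial in $\ell$, $k$ and $\log n$. The case $p=\min\{k,\lfloor\log\ell\rfloor\}$ covers all families of distinct supports.
\end{coro}

\begin{proof}
We have $(2ek/p)^p\le(2e)^p\binom kp\le\ell^3\binom kp$. When $R$ attains the minimum, $\log R\le k$. Now combine Theorems~\ref{thm:upper} and~\ref{thm:lower}.
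\end{proof}

For example, let $\beta=0$, $R=\infty$ and $k\ge\ell$, with $n\ge 2k$ polynomial in $k$. Then the query complexity is $k^{\Theta(\log\ell)}$, with or without adaptivity. In MLR and in MLC, adaptivity makes it polynomial.

We turn to the two linear-algebraic conditions. They help over $\F_2$.

\begin{theorem}\label{thm:ftwo}
Distinct supports can be recovered adaptively, subject to \eqref{eq:snr}, with
\begin{enumerate}
\item $\tO(\ell^4k^2)$ MQR queries, if they are flip-independent over $\F_2$;
\item $\tO\big(\ell^3k\,(\ell k)^{\lceil\log(\ell/r)\rceil+1}\big)$ MQR queries, if their Kruskal rank over $\F_2$ is $r$.
\end{enumerate}
\end{theorem}

Over $\R$, even their strongest form does not give a polynomial bound.

\begin{theorem}\label{thm:real}
Let $\beta=0$ and $R=\infty$. Let $m\ge1$, $\ell\ge27^m\,m!$, $k>2^m$ and $n\ge k+\ell$. Recovering $\ell$ supports whose indicator vectors are linearly independent over $\R$ requires $\Omega\big((k/2^m)^m\big)$ MQR queries. For $k\ge\ell$ and $\ell\to\infty$, this gives the lower bound
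\[
k^{(1-o(1))\log\ell/\log\log\ell}.
\]
\end{theorem}

Finally, neither distinct supports nor equal mixing weights can simply be dropped.

\begin{prop}\label{prop:needed}
Let $\beta=0$, $R=\infty$, $k\ge3$ and $n\ge4$. No finite number of queries suffices to recover
\begin{enumerate}
\item the common support of two vectors, mixed uniformly;
\item three distinct supports, mixed with the known weights $1/4,1/4,1/2$.
\end{enumerate}
\end{prop}

\paragraph{Discussion on Matrix Properties:}
Quantization treats the conditions of \cite{gmp21} differently. For fixed $\ell$, with $\beta=0$ and $R=\infty$, the exponent of $k$ for $p$-identifiable supports lies between $p$ and $p+1$. Thus $p$ measures the difficulty of the problem itself. The supports in Theorem~\ref{thm:real} are flip-independent and have Kruskal rank $\ell$ over $\R$, so the tensor decomposition guarantees \cite[Theorems~3 and~4]{gmp21} have no analogue in MQR.

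Theorem~\ref{thm:real} has two limitations. Its exponent is a factor $\log\log\ell$ below the upper bound of Theorem~\ref{thm:nonadaptive}, and we do not close this gap. Also, the dynamic range of its hard instance depends on the algorithm, so it says nothing about algorithms that are given a finite $R$. Theorem~\ref{thm:lower} has neither limitation.

\begin{remark}[Computational Complexity]
Algorithms~\ref{alg:peel} and~\ref{alg:vote} run in time polynomial in $n$ and in their number of queries. Algorithm~\ref{alg:erm} decodes by exhaustive search.
\end{remark}

\section{Detailed Proofs and Algorithms}\label{sec:algos}

The algorithms access the oracle only through the following lemma, which is proved in Section~\ref{sec:count}.

\begin{lemma}\label{lem:count}
Let $S\subseteq[n]$.
\begin{enumerate}
\item Let $\f{x}$ vanish outside $S$ and have independent centered Gaussian entries of variance at least $\gamma^2$ on $S$. Then $T$ queries at $\pm\f{x}$ compute $G(\f{x})$, except with probability $4\ell\tau/(\gamma\delta)+2e^{-T/(32\ell^2)}$ over $\f{x}$ and the queries.
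\item The parity of $\zc(S)$ can be computed with probability at least $3/4$ from $O(\ell^2)$ non-adaptive queries that satisfy \eqref{eq:snr}.
\item If $\beta>0$, then $\zc(S)$ can be computed with probability at least $3/4$ from $O(\ell^2/\beta^2)$ non-adaptive queries that satisfy \eqref{eq:snr}.
\end{enumerate}
\end{lemma}

In parts 2 and 3, taking the most frequent of $O(\log(1/\epsilon))$ independent answers lowers the error probability to $\epsilon$. The next lemma says how often a nonempty family shows an odd count.

\begin{lemma}\label{lem:odd}
Let $\ca{B}$ be a family of distinct sets of size at most $k$, and let $1\le p\le K$. Suppose that either
\begin{enumerate}
\item[(a)] $K=k$, and some set $C$ with $|C|\le p$ singles out a member of $\ca{B}$; or
\item[(b)] $K=\ell k$, $|\ca{B}|\le\ell$, and some set $C$ with $|C|\le p$ is contained in an odd number of members.
\end{enumerate}
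Let $S$ contain each coordinate independently with probability $q=p/(K+p)$. Then $\zc_{\ca{B}}(S)$ is odd with probability at least $(p/(2eK))^p$.
\end{lemma}

\begin{proof}
We have $p/(2K)\le q\le1/2$ and $(1-q)^K\ge e^{-p}$. It is therefore enough to prove the lower bound $q^p(1-q)^K$.

(a) Let $C$ single out $B$. With probability at least $(1-q)^k$, the set $B$ avoids $S\setminus C$. Condition on such a value of $S\setminus C$, and let $\ca{B}'$ consist of the members that avoid it. Consider
\[
\sum_{T\subseteq B\cap C}\zc_{\ca{B}'}\big((C\setminus B)\cup T\big).
\]
A member $B'\in\ca{B}'$ contributes $2^{|(B\cap C)\setminus B'|}$ if it avoids $C\setminus B$, and $0$ otherwise. Its contribution is odd exactly when $B'\cap C=B\cap C$, that is, when $B'=B$. So the sum is odd, and some value of $S\cap C$ makes $\zc_{\ca{B}}(S)$ odd. That value has probability at least $q^p$.

(b) In the same way, $\sum_{T\subseteq C}\zc_{\ca{B}}(T)$ has the parity of the number of members containing $C$. Hence $\zc_{\ca{B}}(T)$ is odd for some $T\subseteq C$. The union $U$ of the members contains $C$ and has at most $K$ elements. So $S\cap U=T$ with probability at least $q^p(1-q)^K$.
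\end{proof}

\subsection{Recovery without assumptions}

\begin{algorithm}[ht]
\caption{\textsc{Recover Odd Supports}}\label{alg:erm}
\begin{algorithmic}[1]
\STATE Let $M=\lceil8(2ek/t)^t(\ell k+1)\ln(n+1)\rceil$.
\STATE Draw independent sets $S_1,\dots,S_M$, each containing every coordinate independently with probability $t/(k+t)$.
\STATE For each $h$, let $b_h$ be the parity of $\zc(S_h)$ reported by Lemma~\ref{lem:count}(2).
\STATE Among all families $\ca{H}$ of at most $\ell$ distinct nonempty sets of size at most $k$, return one that minimizes the number of $h$ with $\zc_{\ca{H}}(S_h)\not\equiv b_h\pmod2$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Let $\ca{A}$ be the family of supports of odd multiplicity, so that $\zc\equiv\zc_{\ca{A}}\pmod 2$. Fix a candidate $\ca{H}\ne\ca{A}$. The symmetric difference of the two families is nonempty and has at most $2\ell$ members, so it is $t$-identifiable. By Lemma~\ref{lem:odd}(a), the two families have different parities at $S_h$ with probability at least $\kappa=(t/(2ek))^t$.

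Let $Y_h=1$ if only $\ca{H}$ disagrees with $b_h$, let $Y_h=-1$ if only $\ca{A}$ does, and let $Y_h=0$ otherwise. Given any $S_h$ at which the parities differ, $Y_h=1$ with probability at least $3/4$. Therefore
\[
\E\,3^{-Y_h/2}\le1-\kappa+\kappa\Big(\frac34\,3^{-1/2}+\frac14\,3^{1/2}\Big)=1-\kappa\Big(1-\frac{\sqrt3}{2}\Big)\le e^{-\kappa/8}.
\]
By independence and Markov's inequality, $\Pr(\sum_hY_h\le0)\le e^{-\kappa M/8}\le(n+1)^{-\ell k-1}$. There are at most $(n+1)^{\ell k}$ candidates. So $\ca{A}$ is the unique minimizer with probability at least $1-1/n$. The algorithm makes $O(\ell^2M)$ queries. The second form of the bound follows from $(2e/t)^t\le e^2$.
\end{proof}

\subsection{Recovery by peeling}

Let $\ca{B}$ denote the family of supports not yet recovered. Algorithm~\ref{alg:peel} uses a subroutine $\textsc{Test}(S)$, which decides whether some member of $\ca{B}$ avoids $S$.

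\begin{algorithm}[ht]
\caption{\textsc{Peel Supports}}\label{alg:peel}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,\ell$}
\STATE Set $S=\emptyset$ and put $[n]$ in a queue.
\WHILE{the queue is not empty}
\STATE Remove a set $I$ from the queue.
\STATE If $\textsc{Test}(S\cup I)$ accepts, set $S=S\cup I$. Otherwise, if $|I|>1$, split $I$ into two halves and put both in the queue.
\ENDWHILE
\STATE Record $[n]\setminus S$ as a recovered support.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:peel}
If all tests are answered correctly, Algorithm~\ref{alg:peel} recovers all the supports with $O(\ell k\log n)$ tests.
\end{lemma}

\begin{proof}
Throughout an iteration, some member of $\ca{B}$ avoids $S$. Let $B$ be such a member at the end. It avoids every earlier value of $S$, so every rejected set $I$ meets $B$. Each coordinate outside the final $S$ was rejected as a singleton. Hence $B=[n]\setminus S$. The sets at one depth of the halving are disjoint, so at most $k$ of them are rejected. An iteration therefore makes $O(k\log n)$ tests.
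\end{proof}

We stop the algorithm if it exceeds this number of tests. It suffices to answer each test with error probability $(\ell n)^{-3}$, given that the earlier tests were correct.

\begin{proof}[Proof of Theorem~\ref{thm:upper}, parts 1 and 2]
The contribution of the recovered supports to $\zc$ is known and can be subtracted. So Lemma~\ref{lem:count} gives access to $\zc_{\ca{B}}$, or to its parity.

For part 2, $\textsc{Test}(S)$ computes $\zc_{\ca{B}}(S)$ and accepts if it is positive. This takes $\tO(\ell^2/\beta^2)$ queries.

For part 1, let $\ca{B}_S$ consist of the members of $\ca{B}$ that avoid $S$. Then $\zc_{\ca{B}}(S\cup S')=\zc_{\ca{B}_S}(S')$ for every $S'$. The test draws $O((2ek/p)^p\log(\ell n))$ sets $S'$ as in Lemma~\ref{lem:odd}(a). It computes the parities of these counts, with enough repetitions for a union bound, and accepts if one of them is odd. If $\ca{B}_S$ is empty, all the counts are zero. Otherwise $\ca{B}_S$ satisfies condition (a), and an odd count appears with the required probability. One test takes $\tO(\ell^2(2ek/p)^p)$ queries.

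Both parts now follow from Lemma~\ref{lem:peel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftwo}]
Call a nonempty family \emph{$p$-even} if every set of at most $p$ coordinates, including the empty set, is contained in an even number of its members. Suppose that no subfamily of the supports is $p$-even. Then the test above works with Lemma~\ref{lem:odd}(b) in place of (a). It gives $\tO(\ell^3k(\ell k)^p)$ queries in total. It remains to choose $p$.

The indicator vectors of a $1$-even family sum to zero over $\F_2$. Their number is even, so they still sum to zero after any set of coordinates is complemented. Thus $p=1$ works in part 1.

For part 2, we claim that a $p$-even subfamily has at least $2^{p-1}(r+1)$ members. For $p=1$ it is linearly dependent, so it has more than $r$ members. For $p>1$ it has at least two members, so it splits into two nonempty parts according to some coordinate $j$. Let $|C|\le p-1$. The number of members containing $C$ and the number containing $C\cup\{j\}$ are both even. Hence both parts are $(p-1)$-even, and the claim follows by induction. For $p=\lceil\log(\ell/r)\rceil+1$ we have $2^{p-1}(r+1)>\ell$, so no subfamily is $p$-even. Also $p\le\ell\le\ell k$, as Lemma~\ref{lem:odd} requires.
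\end{proof}

\subsection{Recovery with bounded dynamic range}

We use the parameters
\[
\theta=\frac1{R\sqrt k},\qquad M=\lceil9(k+1)\ln(\ell n)\rceil,\qquad
\rho=\frac{\theta}{32\ell^2(M+1)},\qquad N=\Big\lceil\frac{c\ln(\ell n)}{\rho}\Big\rceil,
\]
where $c$ is a large absolute constant. Choose $\gamma=O(\ell M\tau/(\rho\delta))$ and $T=O(\ell^2\log(M/\rho))$ so that the error probability in Lemma~\ref{lem:count}(1) is at most $\rho/(64(M+1))$.

\begin{algorithm}[ht]
\caption{\textsc{Recover Supports by Crossing Hyperplanes}}\label{alg:vote}
\begin{algorithmic}[1]
\STATE Let $S_0=\emptyset$. Draw independent sets $S_1,\dots,S_M$, each containing every coordinate independently with probability $1/(k+1)$.
\FOR{each of $N$ independent trials}
\STATE Draw independent standard Gaussian vectors $\f{x},\f{g}\in\R^n$.
\STATE For $0\le h\le M$, obtain $\f{x}^h$ from $\f{x}$ by redrawing the entries in $S_h$.
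\STATE Compute $G(\gamma(\f{x}^h+\rho\f{g}))$ and $G(\gamma(\f{x}^h-\rho\f{g}))$ by Lemma~\ref{lem:count}(1). Say that $h$ \emph{fires} if the two values differ.
\STATE If $0$ fires, cast a vote for $[n]\setminus\bigcup\{S_h: h\text{ fires}\}$.
\ENDFOR
\STATE Return the sets with at least $\rho N/4$ votes.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 3]
For $j\notin A_i$ and $h\ge1$, the set $S_h$ contains $j$ and is disjoint from $A_i$ with probability at least $1/(e(k+1))$. By a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq:gt}
A_i=[n]\setminus\bigcup\{S_h:S_h\cap A_i=\emptyset\}\qquad\text{for all }i.
\end{equation}
Fix sets $S_h$ with this property, and consider one trial. Let $\f{u}^i=\f{v}^i/\|\f{v}^i\|_2$. Its nonzero entries have magnitude at least $\theta$. Say that $i$ is \emph{crossed at $h$} if $|\ip{\f{x}^h}{\f{u}^i}|<\rho|\ip{\f{g}}{\f{u}^i}|$. Almost surely, the two values of $G$ at $h$ agree if no index is crossed, and they differ if exactly one is. A given $i$ is crossed at $0$ with probability $\frac2\pi\arctan\rho\ge\rho/2$.

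Call a triple $(i,j,h)$ \emph{forbidden} if $j\ne i$ or if $S_h$ meets $A_j$. We claim that for such a triple, the correlation $\lambda$ of the standard Gaussians $\ip{\f{x}}{\f{u}^i}$ and $\ip{\f{x}^h}{\f{u}^j}$ satisfies $1-\lambda^2\ge\theta^2$. If $S_h$ meets $A_j$, the second variable has a summand of variance at least $\theta^2$ that is independent of $\f{x}$. Otherwise $j\ne i$ and $\lambda=\ip{\f{u}^i}{\f{u}^j}$. One of these two unit vectors has a nonzero entry outside the support of the other, so the sine of their angle is at least $\theta$. This proves the claim. The joint density of the two variables is thus at most $1/(2\pi\theta)$, and they are independent of $\f{g}$. Hence
\[
\Pr(i\text{ is crossed at }0\text{ and }j\text{ is crossed at }h)
\le\frac{4\rho^2\,\E|\ip{\f{g}}{\f{u}^i}\ip{\f{g}}{\f{u}^j}|}{2\pi\theta}\le\frac{\rho^2}{\theta}.
\]

Call the trial \emph{spoiled} if this event occurs for some forbidden triple, or if some value of $G$ is computed wrongly. The probability of this is at most $\ell^2(M+1)\rho^2/\theta+\rho/32=\rho/16$. An unspoiled trial casts no vote unless some $i$ is crossed at $0$. In that case no other index is crossed at any $h$, and $i$ is crossed at $h$ exactly when $A_i$ avoids $S_h$. By \eqref{eq:gt}, the vote goes to $A_i$.

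So a trial votes for a given $A_i$ with probability at least $7\rho/16$. It votes for a set that is not a support with probability at most $\rho/16$. By the Chernoff bound, with probability at least $1-1/n$ each support gets at least $\rho N/4$ votes, and all other sets together get fewer. The number of queries is $2(M+1)NT=\tO(\ell^4k^{5/2}R\log(2R))$, and $\SNR\le2\gamma^2kR^2\delta^2/\tau^2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We compare the oracle with one that answers by tossing fair coins. Consider a random instance, and let $f(\f{x})=\E\,\ca{O}(\f{x})$ be its mean response. Thus $f$ is a random function.

\begin{lemma}\label{lem:coins}
Suppose that each possible output is correct for the random instance with probability at most $1/2$. Suppose that an algorithm with $Q$ queries succeeds with probability at least $2/3$. Let $\f{x}^1,\dots,\f{x}^Q$ be its queries when it is answered by fair coins, independently of the instance. Then
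\[
\sum_{i=1}^Q\E f(\f{x}^i)^2\ge10^{-3}.
\]
\end{lemma}

\begin{proof}
First fix the instance. Let $P$ be the law of the algorithm's random seed and the answers $y_1,\dots,y_Q$, and let $P_0$ be their law under fair coins. The density of $P$ with respect to $P_0$ is $W=\prod_i(1+y_if(\f{x}^i))$. Put $s_i=\sum_{j\le i}f(\f{x}^j)^2$. Let $a_i=f(\f{x}^i)$ if $s_i\le0.01$, and $a_i=0$ otherwise. Set $W'=\prod_i(1+y_ia_i)$.

Each $a_i$ is determined before $y_i$ is drawn. Conditioning step by step gives
\[
\E_0W'=1,\qquad \E_0\Big[W'^2\prod_i(1+a_i^2)^{-1}\Big]=1 .
\]
Since $\sum_ia_i^2\le0.01$, it follows that $\E_0W'^2\le e^{0.01}$. Also $W=W'$ unless $s_Q>0.01$. The total variation distance between $P$ and $P_0$ is therefore
\[
\E_0(1-W)_+\le P_0(s_Q>0.01)+\tfrac12\E_0|1-W'|\le100\,\E_0s_Q+\tfrac12\sqrt{e^{0.01}-1}.
\]
The last term is less than $0.06$. Now average over the instance. Under fair coins the output is independent of the instance, so it is correct with probability at most $1/2$. Thus $2/3\le1/2+0.06+100\,\E s_Q$, which proves the lemma.
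\end{proof}

The hard instances below have $\ell_0\le\ell$ vectors. We bring the number up to $\ell$ by adding vectors $\delta\f{e}_j$ on distinct unused coordinates; the condition $n\ge k+\ell$ leaves room for them. This preserves distinctness, $p$-identifiability and linear independence of the supports. A query to the larger mixture can be simulated with at most one query to the smaller one. It is thus enough to prove the lower bound for the $\ell_0$ vectors.

\subsection{$p$-identifiable supports}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At least one query is needed, so we may assume that $\binom kp\ge2$ and $R\ge2$. In particular $p<k$. Replacing $R$ by $\min\{R,\binom kp\}$, we may assume that $R$ is finite.

Choose a uniformly random $p$-subset $H$ of $[k]$. Let $\f{u}$ be supported on $[k]\setminus H$, with independent entries uniform in $[1,R]$. The instance consists of the $2^p$ vectors
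\[
\f{v}^T=(-1)^{|T|}\,\delta\,(\f{u}+\f{1}_T),\qquad T\subseteq H .
\]
Their supports are distinct, and $H$ singles out each of them. The smallest support is $[k]\setminus H$. Hence any fixed output is correct with probability at most $1/\binom kp\le1/2$.

Fix a query $\f{x}$. By \eqref{eq:link}, $|f(\f{x})-f_o(\f{x})|\le\beta$, where
\[
f_o(\f{x})=2^{-p}\sum_{T\subseteq H}(-1)^{|T|}\,\psi_o\big(\delta\ip{\f{x}}{\f{u}+\f{1}_T}\big).
\]
Let $H^*$ consist of the $p$ indices in $[k]$ with the largest $|x_j|$, with ties broken in a fixed way. Condition on a value $H\ne H^*$. Choose $j\in H\setminus H^*$ and $i\in H^*\setminus H$, so that $|x_i|\ge|x_j|$. Pair each $T\subseteq H\setminus\{j\}$ with $T\cup\{j\}$. Up to sign, the pair contributes $\psi_o(a+b)-\psi_o(a)$ to the sum, where
\[
a=\delta\ip{\f{x}}{\f{u}+\f{1}_T},\qquad b=\delta x_j .
\]
This vanishes if $x_j=0$. Otherwise $x_i\ne0$, and the randomness of $u_i$ gives $a$ a density bounded by $1/((R-1)\delta|x_i|)$. Since $\psi_o$ increases from $-1$ to $1$, we have $\int|\psi_o(a+b)-\psi_o(a)|\,da=2|b|$. Therefore
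\[
\E|\psi_o(a+b)-\psi_o(a)|\le\frac{2|x_j|}{(R-1)|x_i|}\le\frac2{R-1}.
\]
There are $2^{p-1}$ pairs, and $|f_o|\le1$ always. Including the case $H=H^*$, we get $\E|f_o(\f{x})|\le1/\binom kp+1/(R-1)$. So, for every $\f{x}$,
\[
\E f(\f{x})^2\le2\beta^2+2\,\E|f_o(\f{x})|\le\frac{8}{\min\{\binom kp,\beta^{-2},R\}}.
\]
The theorem follows from Lemma~\ref{lem:coins}.
\end{proof}

\subsection{Supports that are linearly independent over the reals}

Let $J$ be a finite set. We identify its subsets with the vectors in $\F_2^J$. Call a function $\nu:\F_2^J\to\mathbb{Z}$ \emph{$m$-null} if $\sum_A\nu(A)s(A)=0$ for every real function $s$ that depends on fewer than $m$ coordinates. For $m=0$ there is no condition. The following lemma is proved in Section~\ref{sec:lift}.

\begin{lemma}\label{lem:lift}
Let $m\ge1$, and let $\phi:\F_2^m\to\F_2^J$ be an affine map. There is an $m$-null function $\nu$ such that $\nu(A)\equiv|\phi^{-1}(A)|\pmod2$ for all $A$, and $\sum_A|\nu(A)|\le27^m\,m!/8$.
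\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $J=\F_2^m\setminus\{0\}$. For $a\in\F_2^m$, let $\phi(a)=\{j\in J:a\cdot j=1\}$. These $2^m$ distinct sets are the words of the Hadamard code. Apply Lemma~\ref{lem:lift} to $\phi$, and write
\begin{equation}\label{eq:nu}
\nu(A)=|\phi^{-1}(A)|+2\lambda(A),\qquad\lambda(A)\in\mathbb{Z}.
\end{equation}

\emph{The instance.}
Choose a uniformly random injection $\iota:J\to[k-1]$, and let $B=[k-1]\setminus\iota(J)$. This set is nonempty because $k>2^m$. Let $\f{u}$ be supported on $B$ and let $\f{z}$ be supported on $[k-1]$, with independent entries uniform in $[1,2]$. For a parameter $L\ge3$ and $A\subseteq J$, put
\[
\f{w}^A=L^3\f{u}+L^2\,\f{1}_{\iota(A)}.
\]
The instance contains the $2^m$ \emph{code vectors} $\delta\f{w}^{\phi(a)}$. For each $A\subseteq J$ it also contains $|\lambda(A)|$ \emph{correcting pairs}
\[
\delta\big(\sgn(\lambda(A))\,\f{w}^A+L\f{z}+\f{e}_c\big),\qquad
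\delta\big(\sgn(\lambda(A))\,\f{w}^A-L\f{z}+\f{e}_{c'}\big).
\]
Here $c,c'\ge k$ are fixed coordinates, each used by only one vector. The number of vectors is
\[
\ell_0=2^m+2\sum_A|\lambda(A)|\le2^{m+1}+27^m\,m!/8\le27^m\,m!\le\ell .
\]
Since $L\ge3$, a correcting vector has support $[k-1]\cup\{c\}$, and a code vector has support $B\cup\iota(\phi(a))$. All nonzero entries have magnitude at least $\delta$.

\emph{Linear independence.}
In a real linear relation among the indicator vectors of the supports, the private coordinates force the coefficients of the correcting vectors to vanish. Let $\alpha_a$ be the remaining coefficients. A coordinate in $B$ gives $\sum_a\alpha_a=0$, and the coordinate $\iota(j)$ gives $\sum_{a:\,a\cdot j=1}\alpha_a=0$. Hence $\sum_a\alpha_a(-1)^{a\cdot j}=0$ for every $j\in\F_2^m$. By Fourier inversion, $\alpha=0$.

\emph{The responses.}
The smallest support is $B$, so any fixed output is correct with probability at most $1/2$. If a query vanishes on $[k-1]$, the law of the response does not depend on $\iota,\f{u},\f{z}$ or $L$, and the algorithm can simulate it. We may therefore assume that no query vanishes on $[k-1]$.

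Fix a query $\f{x}$ that does not vanish on $[k-1]$. Almost surely $\ip{\f{x}}{\f{z}}\ne0$, and $\ip{\f{x}}{\f{u}}\ne0$ unless $\f{x}$ vanishes on $B$. Define
\[
s(A)=\begin{cases}
\sgn\ip{\f{x}}{\f{1}_{\iota(A)}}&\text{if $\f{x}$ vanishes on $B$,}\\
\sgn\ip{\f{x}}{\f{u}}&\text{otherwise.}
\end{cases}
\]
Let $L\to\infty$, and recall that $\psi(0)=\beta=0$. The value of $\psi$ for the code vector indexed by $a$ tends to $s(\phi(a))$. Now take a correcting pair for $A$. If $s(A)\ne0$, the term $\f{w}^A$ dominates, and both values of $\psi$ tend to $\sgn(\lambda(A))s(A)$. If $s(A)=0$, then $\ip{\f{x}}{\f{w}^A}=0$ and the terms $\pm L\f{z}$ dominate, so the two values tend to $1$ and $-1$. In both cases their sum tends to $2\,\sgn(\lambda(A))s(A)$. By \eqref{eq:nu},
\[
\lim_{L\to\infty}f(\f{x})=\frac1{\ell_0}\sum_{A\subseteq J}\nu(A)s(A).
\]
Since $\nu$ is $m$-null, this limit is zero unless $\f{x}$ vanishes on $B$ and has at least $m$ nonzero entries in $[k-1]$. In that case its first $m$ nonzero positions all lie in $\iota(J)$. The probability of this is at most $((2^m-1)/(k-1))^m\le(2^m/k)^m$.

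\emph{Conclusion.}
The law of the queries $\f{x}^i$ in Lemma~\ref{lem:coins} does not depend on $L$, and $|f|\le1$. By that lemma and dominated convergence,
\[
10^{-3}\le\lim_{L\to\infty}\sum_{i=1}^Q\E f(\f{x}^i)^2\le Q\,(2^m/k)^m .
\]
This is the first bound. The largest $m$ with $27^m\,m!\le\ell$ is $(1+o(1))\log\ell/\log\log\ell$. For $k\ge\ell$ it satisfies $2^m=k^{o(1)}$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
When $\beta=0$, the link $\psi$ is odd. So $\{\f{v},-\f{v}\}$ answers every query with a fair coin, whatever the support of $\f{v}$. This proves part 1.

For part 2, choose $h\in\{1,2\}$ uniformly. Let $\f{z}$ be supported on $\{1,2\}$, with independent entries uniform in $[1,2]$. Give the weights $1/4,1/4,1/2$ to
\[
\delta(L^2\f{e}_h+L\f{z}+\f{e}_3),\qquad\delta(L^2\f{e}_h-L\f{z}+\f{e}_4),\qquad-\delta L^2\f{e}_h .
\]
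The supports are $\{1,2,3\}$, $\{1,2,4\}$ and $\{h\}$. Queries that vanish on $\{1,2\}$ can be simulated. For any other query, the computation above shows that almost surely $f(\f{x})\to\frac24\sgn(x_h)-\frac12\sgn(x_h)=0$ as $L\to\infty$. For any finite $Q$ and large enough $L$, this contradicts Lemma~\ref{lem:coins}.
\end{proof}

\section{Computing $\zc(S)$ and its Parity}\label{sec:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
(1) Draw independent uniform signs $\xi_1,\dots,\xi_T$, and return the integer nearest to
\[
U=\frac\ell T\sum_{h=1}^T\xi_h\,\ca{O}(\xi_h\f{x}).
\]
Given $\f{x}$, the summands are independent signs, and the mean of $U$ is $\bar U=\sum_i\psi_o(\ip{\f{x}}{\f{v}^i})$. By Hoeffding's inequality, $|U-\bar U|\ge1/4$ has probability at most $2e^{-T/(32\ell^2)}$.

It remains to compare $\bar U$ with $G(\f{x})$. A vector whose support avoids $S$ contributes $0$ to both. For any other vector, $X=\ip{\f{x}}{\f{v}^i}$ is a centered Gaussian with standard deviation at least $\gamma\delta$. By \eqref{eq:link},
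\[
\E|\sgn(X)-\psi_o(X)|=\Pr(|X|\le|Z|)\le\frac{2\,\E|Z|}{\sqrt{2\pi}\,\gamma\delta}\le\frac{\tau}{\gamma\delta}.
\]
By Markov's inequality, $|\bar U-G(\f{x})|\ge1/4$ has probability at most $4\ell\tau/(\gamma\delta)$. Outside these two events, $|U-G(\f{x})|<1/2$.

(2) Apply part 1 with variance $\gamma^2$, where $\gamma=32\ell\tau/\delta$, and with $T=128\ell^2$. The error probability is at most $1/8+2e^{-4}<1/4$. Almost surely, $\ip{\f{x}}{\f{v}^i}=0$ exactly when $A_i$ avoids $S$. So \eqref{eq:parity} gives the parity. Moreover $\SNR\le\gamma^2\max_i\|\f{v}^i\|_2^2/\tau^2$, which is \eqref{eq:snr}.

(3) Use the same $\gamma$, but draw a fresh $\f{x}$ for each query. A vector whose support avoids $S$ has mean response $\beta$. For any other vector, $\ip{\f{x}}{\f{v}^i}+Z$ is Gaussian with mean $\mu$ and standard deviation at least $\gamma\delta$. Its mean response therefore lies between $0$ and $\mu/(\gamma\delta)=\mu/(32\ell\tau)$. The function $2\Phi-1$ is concave and increasing on $[0,\infty)$, and it exceeds $1/2$ at $1$. Hence
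\[
\beta=2\Phi(\mu/\sigma)-1\ge\tfrac12\min\{1,\mu/\sigma\}\ge\frac{\mu}{2\tau}.
\]
It follows that $\ell/\beta$ times the mean response of the mixture lies in $[\zc(S),\zc(S)+1/16]$. Average $\lceil64\ell^2/\beta^2\rceil$ responses and multiply by $\ell/\beta$. By Chebyshev's inequality, the result is within $1/4$ of its mean with probability at least $3/4$. Rounding then gives $\zc(S)$.
\end{proof}

\section{Lifting Binary Codes to Integer Designs}\label{sec:lift}

The idea is to split the coordinates into three blocks, on each of which $\phi$ fails to be injective. Modulo $2$, the image of $\phi$ is then a sum of products of images of smaller dimension.

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Define $c_0=1$, $c_1=2$ and
\[
c_m=\sum_{\substack{m_1+m_2+m_3=m\\0\le m_1,m_2,m_3<m}}c_{m_1}c_{m_2}c_{m_3}\qquad(m\ge2).
\]
We show by induction on $m\ge0$, for all $J$ and $\phi$, that there is an $m$-null function with the required parities and with $\sum_A|\nu(A)|\le c_m\,m!$. For $m=0$, take the unit mass at the single point of the image. For $m=1$, take the unit mass at $\phi(0)$ minus the unit mass at $\phi(1)$.

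Let $m\ge2$, and write $\phi(a)=b+\sum_ia_ig_i$ with $b,g_i\in\F_2^J$. We work in the group algebra of $\F_2^J$ over $\F_2$. It has a basis $X^g$, $g\in\F_2^J$, with $X^gX^{g'}=X^{g+g'}$. The required parities are the coefficients of
\[
[\phi]=\sum_{a\in\F_2^m}X^{\phi(a)}=X^b\prod_{i=1}^m(1+X^{g_i}).
\]
Partition $J$ into the three possibly empty blocks
\[
J_1=\{j:g_1(j)=0\},\quad J_2=\{j:g_1(j)=1,\ g_2(j)=0\},\quad J_3=\{j:g_1(j)=g_2(j)=1\}.
\]
Let $g_i^{(s)}$ agree with $g_i$ on $J_s$ and vanish elsewhere. By telescoping,
\[
1+X^{g_i}=\big(1+X^{g_i^{(1)}}\big)+X^{g_i^{(1)}}\big(1+X^{g_i^{(2)}}\big)+X^{g_i^{(1)}+g_i^{(2)}}\big(1+X^{g_i^{(3)}}\big).
\]
Multiplying out expresses $[\phi]$ as a sum over the ordered partitions $(I_1,I_2,I_3)$ of $[m]$, with empty parts allowed. Each term has the form
\begin{equation}\label{eq:term}
X^{b'}\prod_{s=1}^3\ \prod_{i\in I_s}\big(1+X^{g_i^{(s)}}\big)=[\phi_1]\otimes[\phi_2]\otimes[\phi_3]
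\end{equation}
for some $b'\in\F_2^J$. Here $\phi_s:\F_2^{I_s}\to\F_2^{J_s}$ sends $a$ to the restriction of $b'+\sum_{i\in I_s}a_ig_i$ to $J_s$.

A term with $I_s=[m]$ is zero. For $s=1$ this holds because $g_1^{(1)}=0$, and for $s=2$ because $g_2^{(2)}=0$. For $s=3$ we have $g_1^{(3)}=g_2^{(3)}$, and $(1+X^g)^2=0$ for every $g$.

In every other term, each $m_s=|I_s|$ is less than $m$. Let $\nu_s$ be the function that the induction hypothesis gives for $\phi_s$. Then $\nu_1\otimes\nu_2\otimes\nu_3$ reduces to \eqref{eq:term} modulo $2$. It is also $m$-null. To see this, it suffices to test real monomials of degree less than $m$ in the $0/1$ coordinates. Such a monomial factors over the three blocks, and for some $s$ its factor on $J_s$ has degree less than $m_s$. That factor is annihilated by $\nu_s$.

Let $\nu$ be the sum of these tensor products. It is $m$-null and has the required parities. There are $m!/(m_1!\,m_2!\,m_3!)$ partitions with given sizes, so
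\[
\sum_A|\nu(A)|\le\sum_{\substack{m_1+m_2+m_3=m\\0\le m_1,m_2,m_3<m}}\frac{m!}{m_1!\,m_2!\,m_3!}\prod_{s=1}^3c_{m_s}\,m_s!=c_m\,m!.
\]
This completes the induction.

It remains to bound $c_m$. Let $y_M=\sum_{m=1}^Mc_m27^{-m}$, with $y_0=0$. In the recurrence for $c_m$, either two or three of the $m_s$ are positive. Therefore
\[
y_M\le\frac2{27}+3y_{M-1}^2+y_{M-1}^3 .
\]
Since $\frac2{27}+\frac3{64}+\frac1{512}<\frac18$, induction gives $y_M\le1/8$ for all $M$. Hence $c_m\le27^m/8$ for all $m\ge1$.
\end{proof}

\end{document}
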